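# On the Complexity of Scale-Invariant Inverse Mixed Integer Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimization seeks an objective function that explains a given target vector. Bulut and Ralphs showed that the traditional inverse of a mixed integer linear optimization problem (MILP) is no harder than the forward problem, and they observed that it is not invariant under scaling of the objective. We show that natural scale-invariant formulations are $\Sigma_2^p$-complete, and we determine how well three of them can be approximated in polynomial time with an oracle for arbitrary MILPs. For bounded problems in $n$ variables, the thresholds are:

- $2$ for the angle to an estimated objective;
- $n^{1/4}$ for the optimality gap under nonnegative objectives of Euclidean length one;
- $n^{1/2}$ for the optimality gap relative to the range of the objective.

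Each factor is attained, the last up to a constant. Improving the constant $2$ or either exponent is $\Sigma_2^p$-hard, even when the target is feasible. For gaps normalized by an $\ell_p$ norm, with $p$ a positive integer or $\infty$, only two cases escape $\Sigma_2^p$-hardness: $\ell_\infty$, and $\ell_1$ with nonnegative objectives. All others are $\Sigma_2^p$-hard to approximate within a power of $n$. Finally, we give a polynomially solvable class of forward problems for which the exponent $1/4$ is NP-hard to improve.

## 1 Introduction

This paper asks whether inverse optimization remains equivalent to forward optimization once proportional objective functions are treated as the same. The *forward problem* is

$$\max_{x\in\mathcal S} d^\top x,\qquad \mathcal S=\{x\in\mathbb Z^r\times\mathbb R^{n-r}\mid Ax\le b\},\tag{MILP}$$

with rational data. We assume throughout that $\mathcal S$ is nonempty and bounded. Given a *target* $x^0\in\mathbb Q^n$, let

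$$\mathcal Y=(\mathcal S\cup\{x^0\})-x^0,\qquad g(d)=\max_{y\in\mathcal Y}d^\top y .$$

The number $g(d)\ge0$ is the optimality gap of the target under $d$. The *feasible objectives* form the cone $\mathcal C^\circ=\{d\mid g(d)=0\}$.

The traditional inverse problem minimizes $\|c-d\|$ over $\mathcal C^\circ$, where $c$ is a given estimate. Bulut and Ralphs (2021) showed that verifying a primal bound for it is coNP-complete. They concluded that the inverse, forward, and separation problems are equivalent. They also noted two defects of the formulation. It assigns different values to $d$ and $2d$, and its only answer for a target in the interior of $\operatorname{conv}(\mathcal S)$ is $d=0$.

We show that, with two exceptions, the usual repairs of these defects destroy the equivalence unless the polynomial hierarchy collapses. For three formulations, we find the threshold at which this happens.

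### 1.1 Formulations

The most direct repair replaces distance by angle. For $c\ne0$ and $\mathcal C^\circ\neq\{0\}$, let

$$\theta=\min\{\angle(c,d)\mid d\in\mathcal C^\circ,\ d\neq0\}.\tag{ANG}$$

When the target is an imperfect observation, the usual approach is to minimize its gap over normalized objectives, with or without a sign restriction:

$$\rho_p=\min_{d\ne0}\frac{g(d)}{\|d\|_p},\tag{GAP$_p$}$$

$$\rho_p^+=\min_{d\ge0,\ d\ne0}\frac{g(d)}{\|d\|_p}.\tag{GAP$_p^+$}$$

Here and below, $p$ is a fixed positive integer or $\infty$. We call $d$ *admissible* if it meets the sign restriction, if any, of the problem at hand.

These values still depend on the units of the variables. Dividing by the range of the objective removes that dependence as well. For $\mathcal Y\ne\{0\}$, let

$$\tau=\min\left\{\frac{g(d)}{g(d)+g(-d)}\;\middle|\; g(d)+g(-d)>0\right\}.\tag{REL}$$

Table 1 summarizes the results. The bounds in its first three rows match.

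| Problem | Factor attained with an MILP oracle | $\Sigma_2^p$-hard factor |
|---|---|---|
| ANG | $2$ | $2-\varepsilon$ |
| GAP$_2^+$ | $n^{1/4}$ | $n^{1/4-\varepsilon}$ |
| REL | $\sqrt{3n}$ | $n^{1/2-\varepsilon}$ |
| GAP$_p^+$, $3\le p<\infty$ | $n^{(p-1)/p^2}$ | $n^{1/(2p)-\varepsilon}$ |
| GAP$_1$ | $n^{1/2}$ | $n^{1/4-\varepsilon}$ |
| GAP$_p$, $2\le p<\infty$ | $n^{1/p}$ | $n^{1/(2p)-\varepsilon}$ |
| GAP$_1^+$, GAP$_\infty$, GAP$_\infty^+$ | $1$ | – |

*Table 1: Approximability. The hardness results hold for every fixed small $\varepsilon>0$, with $x^0\in\mathcal S$.*

### 1.2 The Separation Problem

Separation decides whether $x^0$ lies in $\operatorname{conv}(\mathcal S)$. The gap problems ask how deep inside it lies. For $x^0\in\operatorname{conv}(\mathcal S)$, the value $\rho_p$ is the distance from $x^0$ to the boundary in the norm dual to $\ell_p$. Similarly, $\tau/(1-\tau)$ is Minkowski's measure of the symmetry of the hull about $x^0$.

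We use two standard facts (Schrijver, 1986; Grötschel et al., 1993). First, the vertices of $\operatorname{conv}(\mathcal Y)$ have encoding length at most a number $\nu$ that is polynomial in the input length. Second, for polyhedra described by inequalities of polynomial encoding length, linear optimization and separation reduce to each other in oracle-polynomial time. We call a vector *short* if its encoding length is polynomially bounded.

### 1.3 Previous Work

Ahuja and Orlin (2001) proved that the traditional inverse problem under the $\ell_1$ and $\ell_\infty$ norms is polynomially solvable whenever the forward problem is. Wang (2009) and Bodur et al. (2022) gave cutting-plane algorithms for MILPs.

Chan et al. (2019) studied normalized gap models for explicit linear programs, where it suffices to find the nearest constraint. Moghaddass and Terekhov (2020) considered imperfect observations of integer programs. The reduction of $\ell_\infty$ normalization to $2n$ linear programs is standard; see the survey of Chan et al. (2025). The ratio in (REL) is the measure of solution quality studied by Zemel (1981), and Belloni and Freund (2008) study the corresponding symmetry function.

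Freund and Orlin (1985) proved that deciding whether a ball lies in the convex hull of given points is coNP-complete. Brieden (2002) excluded constant factors for Euclidean norm maximization over explicit polytopes. Brieden et al. (2001) gave nearly tight bounds for approximating the radii of a convex body presented by an oracle, and our upper bounds for GAP$_p$ are simple versions of theirs. These results leave our question open. NP-hardness does not constrain an algorithm that can solve MILPs, and oracle lower bounds do not constrain one that can read $A$ and $b$.

Umans (1999) proved $\Sigma_2^p$-hardness of approximation within polynomial factors for problems of logic minimization. Dobzinski and Vondrák (2012) used list-decodable codes to turn oracle lower bounds into hardness results for submodular optimization. We borrow that idea, together with the interpolation argument of Sudan (1997). We know of no earlier second-level inapproximability result for the problems in Table 1.

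Section 2 gives the algorithms, Section 3 fixes the complexity framework, and Section 4 proves the lower bounds.

## 2 Cutting-plane Algorithms

A linear normalization keeps the inverse problem convex. For a rational vector $a$, consider

$$\min\{\mu\mid d\text{ admissible},\ a^\top d=1,\ d^\top y\le\mu\ \ \forall y\in\mathcal Y\}.\tag{LIN$(a)$}$$

Only the vertices of $\operatorname{conv}(\mathcal Y)$ are needed as constraints, and separating over them is the forward problem. Hence LIN$(a)$ is solvable in polynomial time with a forward oracle. Multiplying $a$ by a positive number only rescales the solution.

**Theorem 1.** *Given a forward oracle, the following factors are attainable in polynomial time.*

1. *For GAP$_p^+$ with $p<\infty$, the factor $n^{(p-1)/p^2}$.*
2. *For GAP$_p$ with $p<\infty$, the factor $n^{\min\{1/p,1/2\}}$.*
3. *For GAP$_\infty$ and GAP$_\infty^+$, the factor $1$.*

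*Proof.* Suppose a finite set $\mathcal A$ satisfies

$$\max_{a\in\mathcal A}a^\top d\le\|d\|_p\le\alpha\max_{a\in\mathcal A}a^\top d\tag{1}$$

for all admissible $d$. Solve LIN$(a)$ for every $a\in\mathcal A$, and return the solution with the smallest ratio $g(d)/\|d\|_p$.

Let $d^*$ be optimal with $\|d^*\|_p=1$. Some $a\in\mathcal A$ has $a^\top d^*\ge1/\alpha$, so LIN$(a)$ has value at most $\alpha g(d^*)$. Its solution has norm at least one. The returned vector is therefore within a factor $\alpha$ of optimal.

For part 1, let $\mathcal A$ consist of the unit vectors $e_i$ and the vector $n^{1/p-1}\mathbf 1$. Then (1) follows from Hölder's inequality and from $\|d\|_p^p\le\|d\|_\infty^{p-1}\|d\|_1$.

For parts 2 and 3, the vectors $\pm e_i$ give $\alpha=n^{1/p}$. For GAP$_\infty^+$, the vectors $e_i$ suffice. For GAP$_1$, take the rows of a Hadamard matrix of order in $[n,2n)$, truncated to length $n$, together with their negatives. The mean of $(a^\top d)^2$ over these vectors is $\|d\|_2^2\ge\|d\|_1^2/n$, so $\alpha=\sqrt n$. ∎

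**Theorem 2.** *Given a forward oracle, ANG can be approximated within a factor $2$ in polynomial time. It can be solved exactly when $\theta<\pi/2$.*

*Proof.* The Euclidean projection $\bar d$ of $c$ onto $\mathcal C^\circ$ is the orthogonal projection of $c$ onto the span of a face, so it is short. It can be computed by the ellipsoid method followed by continued-fraction rounding (Grötschel et al., 1993).

A ray at an acute angle $\vartheta$ to $c$ has distance $\|c\|_2\sin\vartheta$ from $c$. Hence $\bar d\neq0$ exactly when $\theta<\pi/2$, and then $\bar d$ is optimal. Otherwise $\theta\ge\pi/2$, and every nonzero feasible objective has angle at most $\pi\le2\theta$. One of the problems LIN$(\pm e_i)$ has value zero and supplies such an objective. ∎

The algorithm for REL also solves auxiliary MILPs, in order to choose its normalizations. It computes a volumetric spanner (Hazan and Karnin, 2016) by the local search of Bhaskara et al. (2023).

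**Theorem 3.** *Given an oracle for arbitrary MILPs, REL can be approximated within a factor $\sqrt{3n}$ in polynomial time.*

*Proof.* Find vertices of $\operatorname{conv}(\mathcal Y)$ that form a basis of its span, which has dimension $m\le n$. Work in the coordinates of this basis, regarding objectives as functionals on the span. Let $y^1,\dots,y^{3m}$ list each basis vector three times, and let $M=\sum_jy^j(y^j)^\top$.

Search for $y\in\mathcal Y$ with $y^\top M^{-1}y>1$ and with encoding length at most $\nu$ in the original coordinates. This is an NP search problem, so the oracle can solve it. If such a $y$ exists, append it to the list, which more than doubles $\det M$. For the new matrix, the $3m+1$ numbers $(y^j)^\top M^{-1}y^j$ sum to $m$, so one of them is below $1/3$. Delete that vector, which multiplies the determinant by more than $2/3$.

Each exchange multiplies $\det M$ by more than $4/3$, and all listed vectors are short. The search therefore stops after polynomially many exchanges. By convexity, we then have $y^\top M^{-1}y\le1$ throughout $\mathcal Y$. The Cauchy–Schwarz inequality gives

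$$N(d):=\max\{g(d),g(-d)\}\le\sqrt{d^\top Md}\le\sqrt{3n}\,\max_j|d^\top y^j|.$$

Solve LIN$(\pm y^j)$ for all $j$, and return the best of the solutions and their negatives. An optimal $d^*$ can be scaled so that $\alpha:=g(d^*)\le g(-d^*)=1$, and then $\tau=\alpha/(1+\alpha)$. By the displayed inequality, one of the computed solutions $d$ has $g(d)\le\sqrt{3n}\,\alpha$. It also has $N(d)\ge1$. The better of $\pm d$ has value at most

$$\frac{\sqrt{3n}\,\alpha}{1+\sqrt{3n}\,\alpha}\le\sqrt{3n}\,\tau.\qquad∎$$

## 3 Computational Complexity

### 3.1 Definitions

Let $\varphi(w,y)$ be a Boolean circuit of size $L$, where $w\in\{0,1\}^k$ and $2\le k\le L$. A *witness* for $w$ is a string $y$ with $\varphi(w,y)=1$. We call $w$ *bad* if it has no witness. Deciding whether a bad string exists is $\Sigma_2^p$-complete (Stockmeyer, 1976).

A problem is *$\Sigma_2^p$-hard to approximate within $\alpha(n)$* if a polynomial-time map sends $\varphi$ to an instance and a rational $\gamma>0$ with the following property. The optimal value is at most $\gamma$ if a bad string exists, and it exceeds $\alpha(n)\gamma$ otherwise. A polynomial-time algorithm attaining that factor with an MILP oracle would then give $\Sigma_2^p=\Delta_2^p$. NP-hardness of approximation is defined in the same way from circuit satisfiability.

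Our reductions use a parameter $q=2^\ell$, the least power of two with $q\ge L^C$, where $C$ is a large constant. We call a quantity *small* if it is at most $(L\ell)^{O(1)}$, with an exponent independent of $C$. By padding $\varphi$, we may assume that every small quantity is at most $q^{O(1/C)}$. This gives the following rule.

> **Parameter rule.** Suppose that $n$ is at most $q^2$ times a small quantity, and that the bounds on the optimal value in the two cases have ratio at least $q^{2\kappa}$ divided by a small quantity. Then, for any fixed $\varepsilon>0$, a large enough $C$ gives hardness within $n^{\kappa-\varepsilon}$.

### 3.2 Circuits and Integer Programs

Every variable of an MILP counts towards $n$ and has an unknown objective coefficient. We must therefore keep track of auxiliary variables.

Our circuits have the usual gates of fan-in two, together with parity gates of unbounded fan-in. The computations of a circuit with $G$ gates and inputs are described by linear inequalities in $O(G\log G)$ binary variables. In particular, a parity gate $z=\bigoplus_jz_j$ becomes $\sum_jz_j=z+2\sigma$, with $\sigma$ written in binary. Inequalities in bounded variables can be made conditional on a binary variable by the usual big-$M$ terms.

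We also use the following construction. For $V_\pm=\{v\in\{0,1\}^{n-1}\mid A_\pm v\le b_\pm\}$, let

$$U(V_+,V_-)=\{0\}\cup(\{1\}\times V_+)\cup-(\{1\}\times V_-).\tag{2}$$

For a sufficiently large integer $\Lambda$, this is the set of integer vectors $(t,v)$ satisfying

$$|t|\le1,\quad |2v_j-t|\le1\ \ \forall j,\quad A_+v\le b_++\Lambda(1-t)\mathbf 1,\quad -A_-v\le b_-+\Lambda(1+t)\mathbf 1.$$

Thus (2) is the feasible region of a pure integer program in $n$ variables.

## 4 Complexity of Scale-Invariant Inverse MILP

All our reductions encode strings as objective vectors in the same way. Let $F$ be the field with $q$ elements. For $w\in\{0,1\}^k$, define

$$f_w(X)=\sum_{i=1}^kw_iX^{i-1},\qquad\Gamma_w=\{(a,f_w(a))\mid a\in F\}\subseteq F^2.$$

Let $\chi_w\in\{0,1\}^{F^2}$ be the incidence vector of $\Gamma_w$. It has $q$ ones, and $\chi_w^\top\chi_{w'}<k$ for $w\ne w'$.

Fix an irreducible polynomial $E\in F[X]$ of degree $k$, and let $K=F[X]/(E)$. We regard $f_w$ as an element of $K$. For $R\in F[X,Y]$, let $\bar R\in K[Y]$ be its reduction modulo $E$. In characteristic two, one can construct $E$ (Shoup, 1990) and find the roots of a polynomial over $K$ (Berlekamp, 1970) in deterministic polynomial time.

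The next lemma is Sudan's argument in the form we need.

**Lemma 1.** *Let $J\subseteq F^2$ and let $1\le D\le q$ be an integer.*

1. *If $|J|\le D^2$, one can find in polynomial time a polynomial $R$ of degree at most $D$ in each variable that vanishes on $J$ and has $\bar R\ne0$.*
2. *If $R$ has degree at most $D$ in each variable, vanishes on $J$, and has $\bar R(f_w)\ne0$, then $|J\cap\Gamma_w|\le kD$.*

*Proof.* There are $(D+1)^2>|J|$ coefficients, so linear algebra gives a nonzero $R$ vanishing on $J$. Divide it by the highest power of $E$ that divides it. Since $E$ has no root in $F$, the quotient still vanishes on $J$. This proves part 1.

In part 2, the polynomial $R(X,f_w(X))$ is nonzero and has degree at most $kD$. Distinct points of $J\cap\Gamma_w$ give distinct roots of it. ∎

### 4.1 Polynomially Solvable Cases

By Theorem 1, a polynomial algorithm for the forward problem gives a polynomial $n^{1/4}$-approximation for GAP$_2^+$. That proof applies to any polytope with short vertices. We first show that the exponent is optimal in this generality.

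**Theorem 4.** *There is a class of polytopes, described implicitly by inequalities with $0/1$ coefficients, over which linear optimization takes polynomial time and for which GAP$_2^+$ is NP-hard to approximate within $n^{1/4-\varepsilon}$, for every $\varepsilon>0$. The target is the feasible point $0$.*

*Proof.* Let $\psi(w)$ be a circuit of size $L$ with $k$ inputs. Put $n=q^2$ and $\kappa=4k(\ell+1)$. Let $P_\psi$ consist of the vectors $x\in\mathbb R_+^{F^2}$ satisfying

$$\sum_{i\in J}x_i\le\left\lceil\sqrt{|J|}\right\rceil\quad\forall J\subseteq F^2,\tag{3}$$

$$\chi_w^\top x\le\kappa\quad\forall w\text{ with }\psi(w)=1.\tag{4}$$

We give a polynomial separation algorithm. Inequalities (3) are checked by sorting. Suppose that $x\ge0$ satisfies them. Its $t$-th largest entry is then at most $2/\sqrt t$. Let $J_j$ index its $4^j$ largest entries, for $j=0,\dots,\ell$. It follows that

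$$x\le\sum_{j=0}^{\ell}4\cdot2^{-j}\,\mathbf 1_{J_j}.$$

Apply Lemma 1 to $J_j$ with $D=2^j$, obtaining $R_j$. If $f_w$ is a root of none of the $\bar R_j$, then

$$\chi_w^\top x\le\sum_{j=0}^{\ell}4\cdot2^{-j}\cdot k2^j=\kappa.$$

So it suffices to compute the roots and check (4) for those of the form $f_w$. Separation, and hence optimization, takes polynomial time.

If $\psi$ is unsatisfiable, then $P_\psi$ contains every nonnegative Euclidean unit vector, so $\rho_2^+\ge1$. If $\psi(w)=1$, the objective $\chi_w$ gives $\rho_2^+\le\kappa/\sqrt q$. The parameter rule completes the proof. ∎

### 4.2 General Case

**Definitions.** The *primal bound verification problem* for GAP$_p$, GAP$_p^+$, or REL takes an instance and a rational $\gamma$. It asks whether the optimal value is at most $\gamma$. For ANG, it asks whether $\cos\theta\ge\gamma$.

**Informal Discussion.** A feasible solution can be viewed as a test that exposes a large gap for some objectives. We construct tests that expose every objective. Each test is allowed into the feasible region only with witnesses for the few strings $w$ whose vectors $\chi_w$ it might expose. If every string has a witness, all tests are available. If $w$ is bad, no available test exposes $\chi_w$.

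Two difficulties remain. The MILP must certify that its list of strings is complete, using only about $q^2$ variables, since a larger certificate would lower the exponent. In addition, no objective supported on the auxiliary variables may have a small gap.

**Formal Proofs.** We begin with class membership.

**Theorem 5.** *All four kinds of primal bound verification problem are in $\Sigma_2^p$. Those for GAP$_1^+$, GAP$_\infty$, and GAP$_\infty^+$ are in coNP.*

*Proof.* In the three special cases, (1) holds with $\alpha=1$. The answer is NO exactly when LIN$(a)$ becomes infeasible on setting $\mu=\gamma$, for every $a\in\mathcal A$. By Helly's theorem, each infeasibility is certified by at most $n+1$ vertices of $\operatorname{conv}(\mathcal Y)$. The certificate is checked by linear programming.

Next consider any gap problem. If a nonzero admissible objective has gap zero, then a short one does. Otherwise $\{d\text{ admissible}\mid g(d)\le1\}$ is a polytope, and a vertex of largest norm is optimal and short. We may therefore guess a short admissible $d\ne0$, and check $d^\top y\le\gamma\|d\|_p$ for all $y\in\mathcal Y$ of encoding length at most $\nu$.

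For REL, we may assume $0\le\gamma<1$. The answer is YES exactly when some vertex $y$ and some $d$ satisfy $d^\top y=-1$ and $(1-\gamma)g(d)\le\gamma$. One may take for $d$ a short optimal solution of LIN$(-y)$.

For ANG, there is also a short optimal objective. If $\theta<\pi/2$, it is the projection in Theorem 2. If $\theta=\pi/2$, it is any short nonzero member of $\mathcal C^\circ\cap c^\perp$. If $\theta>\pi/2$, it is a vertex of largest norm of the polytope $\{d\in\mathcal C^\circ\mid c^\top d=-1\}$. In each case, the guessed vector is checked with one universal quantifier. ∎

The main lemma constructs the tests.

**Lemma 2.** *In polynomial time, one can construct linear inequalities describing a set $Z\subseteq\{0,1\}^m$, with $m/q^2$ small, and a nonnegative integer matrix $M$ such that $\mathcal T=\{Mz\mid z\in Z\}$ has the following properties.*

1. *$0\in\mathcal T\subseteq\{0,\dots,q\}^{F^2}$.*
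2. *If $w$ is bad, then $\chi_w^\top x\le kq$ for all $x\in\mathcal T$.*
3. *If no string is bad, then $\max_{x\in\mathcal T}d^\top x\ge q\|d\|_2/(4\sqrt\ell)$ for all $d\ge0$.*

*Proof.* Let $\mathcal T$ consist of $0$ and all vectors $x$ that have a certificate with the following four parts.

- **(a)** A power of two $D\le q$ and a set $J\subseteq F^2$ with $x=(q/D)\mathbf 1_J$.
- **(b)** A polynomial $R\in F[X,Y]$ of degree at most $D$ in each variable that vanishes on $J$.
- **(c)** Elements $h_1,\dots,h_q\in K$ and polynomials $G_i,Q_i,P_1,P_2\in K[Y]$ of degree at most $2q$ such that

$$G_0=Y,\qquad G_{i+1}=G_i^2+Q_i\bar R\quad(0\le i<k\ell),\tag{5}$$

$$\prod_{j=1}^q(Y-h_j)=P_1\bar R+P_2\,(G_{k\ell}-Y).\tag{6}$$

- **(d)** For every $j$ such that $h_j=f_w$ for some string $w$, a witness for $w$.

*Size.* The values of $R$ on $F^2$ depend $\mathbb F_2$-linearly on the bits of its coefficients. They are therefore computed by $q^2\ell$ parity gates. Schoolbook arithmetic checks (5) and (6) with $O(k\ell q^2)$ operations in $K$, each of which has a small circuit. Part (d) needs $q$ copies of $\varphi$. Thus the whole certificate is checked by a circuit of size $q^2$ times a small quantity. Let $Z$ describe its accepting computations, and let $M$ recover $x$ from its binary digits. Property 1 is immediate.

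*Property 2.* Suppose that $h\in K$ is a root of $\bar R$. By (5), $G_i(h)=h^{2^i}$. Since $|K|=2^{k\ell}$, this gives $G_{k\ell}(h)=h$. By (6), $h$ is one of the $h_j$.

If $w$ is bad, then (d) prevents $f_w$ from being listed, so $\bar R(f_w)\ne0$. Lemma 1 gives $\chi_w^\top x\le(q/D)\,kD=kq$.

*Property 3.* Assume that no string is bad. We first show that $(q/D)\mathbf 1_J\in\mathcal T$ whenever $D\le q$ is a power of two and $|J|\le D^2$.

Take $R$ from Lemma 1. For $i\ge1$, let $G_i$ be the remainder of $Y^{2^i}$ modulo $\bar R$. This gives (5). Moreover,

$$\gcd(\bar R,G_{k\ell}-Y)=\gcd(\bar R,Y^{|K|}-Y)=\prod_{h\in K:\ \bar R(h)=0}(Y-h).$$

There are at most $q$ roots. List them, and pad the list with zeros to length $q$. Bézout's identity gives (6), and reducing $P_2$ modulo $\bar R$ gives the degree bounds. The witnesses in (d) exist by assumption.

Now sort the entries of $d$ as $d_1\ge d_2\ge\cdots\ge0$, and let $\eta=\max_{x\in\mathcal T}d^\top x$. For $1\le t\le q^2$, let $J$ index the first $t$ entries. Choose a power of two $D$ with $\sqrt t\le D<2\sqrt t$. Then $\eta\ge(q/D)\,td_t\ge q\sqrt t\,d_t/2$. Consequently,

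$$\|d\|_2^2\le\frac{4\eta^2}{q^2}\sum_{t=1}^{q^2}\frac1t\le\frac{16\,\ell\,\eta^2}{q^2}.\qquad∎$$

**Theorem 6.** *For $2\le p<\infty$ and every $\varepsilon>0$, GAP$_p^+$ is $\Sigma_2^p$-hard to approximate within $n^{1/(2p)-\varepsilon}$. This holds for mixed binary programs with $\mathcal S\subseteq[0,1]^n$ and $x^0=0\in\mathcal S$.*

*Proof.* With $Z$ and $M$ from Lemma 2, let $\mathcal S$ consist of all $(x,z,s)\in\mathbb R^{F^2}\times\{0,1\}^m\times\{0,1\}$ such that

$$0\le x\le Mz/q,\qquad x\le s\mathbf 1,\qquad s=1\Rightarrow z\in Z.$$

If $w$ is bad, the objective $(\chi_w,0,0)$ has gap at most $k$ and norm $q^{1/p}$. Hence $\rho_p^+\le kq^{-1/p}$.

Suppose that no string is bad, and let $d=(d_x,d_z,d_s)\ge0$. The feasible point $(0,\mathbf 1,0)$ gives $g(d)\ge\|d_z\|_1$. The points $(Mz/q,z,1)$ with $z\in Z$ give $g(d)\ge d_s$ and $g(d)\ge\|d_x\|_2/(4\sqrt\ell)$. Therefore

$$\|d\|_p\le\|d_x\|_2+\|d_z\|_1+d_s\le6\sqrt\ell\,g(d).$$

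Thus $\rho_p^+\ge1/(6\sqrt\ell)$, and the parameter rule applies. ∎

Without the sign restriction, a positive gap requires the target to be an interior point of the hull. The next lemma achieves this while keeping the target feasible. It writes each coordinate as a difference of two binary numbers. This makes the hull thinnest in the directions that carry the tests.

**Lemma 3.** *Let $\mathcal X=\{Mz\mid z\in Z\}\subseteq\mathbb Z^N$, where $M$ is integral and $Z\subseteq\{0,1\}^m$ is given by linear inequalities. Suppose that $0\in\mathcal X=-\mathcal X$ and $\mathcal X\subseteq[-2^B,2^B]^N$, for an integer $B\ge1$. Put*

$$h(y)=\max\Big\{\|y\|_1,\ \max_{x\in\mathcal X}y^\top x\Big\},\qquad\sigma_p=\min_{y\ne0}\frac{h(y)}{\|y\|_p},$$

*and let $a=(1,2,\dots,2^B,-1,-2,\dots,-2^B)$. In time polynomial in $B$ and the input length, one can construct an integer program in $n=2(B+1)N+m+2$ variables whose feasible region satisfies $0\in\mathcal S=-\mathcal S\subseteq\{-1,0,1\}^n$. For the target $0$,*

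$$\frac{\sigma_p}{128B\,\|a\|_p}\le\rho_p\le\frac{\sigma_p}{\|a\|_p}.$$

*Proof.* Let $u=(u_1,\dots,u_N)$ consist of blocks of $2(B+1)$ bits, and put $\xi(u)=(a^\top u_i)_{i\le N}$. Let $V$ be the set of binary vectors $(u,z,s)$ for which one of the following holds:

- $s=0$ and $\|\xi(u)\|_\infty\le1$;
- $s=1$, $z\in Z$, and $\xi(u)=Mz$.

Set $\mathcal S=U(V,V)$, so that $g(d_0,d)=\max_{v\in V}|d_0+d^\top v|$.

For $y\in\mathbb R^N$, let $\hat y=(y_1a,\dots,y_Na,0,0)$. On $V$, the vector $\xi(u)$ ranges over $\{-1,0,1\}^N\cup\mathcal X$. Hence

$$g(0,\hat y)=h(y),\qquad\|\hat y\|_p=\|a\|_p\|y\|_p.$$

This proves the upper bound.

For the lower bound, suppose that $g(d_0,d)\le1$. We show that $d$ is close to some $\hat y$. Since $0\in V$, we have $|d_0|\le1$ and $|d^\top v|\le2$ on $V$.

Write $d=(d_1,\dots,d_N,d_z,d_s)$, and let $\beta_i$ be the maximum of $|d_i^\top u_i|$ over binary $u_i$ with $|a^\top u_i|\le1$. When $s=0$, the blocks and the entries of $z$ can be chosen independently, and each can be zero. Choosing first all positive contributions and then all negative ones gives

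$$\sum_i\beta_i+\|d_z\|_1\le4.\tag{7}$$

Fix $i$, and write $d_i=(d^+_0,\dots,d^+_B,d^-_0,\dots,d^-_B)$. The bit patterns for $2^j-2^j$ and $2^j-(2^j-1)$ give

$$|d_j^++d_j^-|\le\beta_i,\qquad\Big|d_j^++\sum_{l<j}d_l^-\Big|\le\beta_i.$$

Combining the first inequality at $j$ with the second at $j$ and $j+1$ yields $|d_{j+1}^+-2d_j^+|\le3\beta_i$. Set $y_i=2^{-B}d_B^+$. Downward induction on $j$ gives

$$|d_j^+-2^jy_i|\le3\beta_i,\qquad|d_j^-+2^jy_i|\le4\beta_i.$$

Since $0\in\mathcal X$, the set $V$ contains a point $(0,z,1)$. Hence $|d_s|\le2+\|d_z\|_1\le6$. Together with (7), these estimates give

$$\|d-\hat y\|_1\le28(B+1)+6\le62B.$$

It follows that $h(y)=\max_{v\in V}|\hat y^\top v|\le2+62B\le64B$, so $\|y\|_p\le64B/\sigma_p$. Finally, $\sigma_p\le h(e_1)\le2^B\le\|a\|_p$. Therefore

$$\|(d_0,d)\|_p\le\frac{64B\|a\|_p}{\sigma_p}+63B\le\frac{128B\|a\|_p}{\sigma_p}.\qquad∎$$

**Theorem 7.** *For $1\le p<\infty$ and every $\varepsilon>0$, GAP$_p$ is $\Sigma_2^p$-hard to approximate within $n^{\min\{1/4,\,1/(2p)\}-\varepsilon}$. This holds for pure integer programs with $x^0=0\in\mathcal S=-\mathcal S\subseteq\{-1,0,1\}^n$.*

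*Proof.* Let $\mathcal T^\pm$ consist of the differences $x^+-x^-$ of integer vectors with $0\le x^+,x^-\le x$ for some $x\in\mathcal T$. Writing $x^+$ and $x^-$ in binary adds $O(q^2\ell)$ variables. If $|y|$ denotes the entrywise absolute value, then

$$\max_{x\in\mathcal T^\pm}y^\top x=\max_{x\in\mathcal T}|y|^\top x.$$

We apply Lemma 3 with $N=q^2$ and $B=2\ell$.

For $p\ge2$, take $\mathcal X=\mathcal T^\pm$. If no string is bad, Lemma 2 gives $\sigma_p\ge q/(4\sqrt\ell)$. If $w$ is bad, then $h(\chi_w)\le kq$, so $\sigma_p\le kq^{1-1/p}$.

For $p=1$, let $H$ be block diagonal, with a symmetric $q\times q$ Hadamard block on each set $\{a\}\times F$. Then $H^2=qI$, and every entry of $H\chi_w$ is $\pm1$. Take $\mathcal X=H\mathcal T^\pm$. If no string is bad, then

$$h(y)\ge\frac{q\|Hy\|_2}{4\sqrt\ell}=\frac{q^{3/2}\|y\|_2}{4\sqrt\ell}\ge\frac{\sqrt q\,\|y\|_1}{4\sqrt\ell}.$$

If $w$ is bad, then $y=H\chi_w$ has $\|y\|_1=q^2$ and $h(y)\le kq^2$, so $\sigma_1\le k$.

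In both cases, the bounds on $\sigma_p$ have ratio $q^{\min\{1/2,1/p\}}/(4k\sqrt\ell)$. Lemma 3 loses only the small factor $256\ell$, and the parameter rule applies. ∎

For a hull symmetric about the origin, $\rho_2$ equals the inradius and half the width. Thus *the Euclidean inradius and width of an integer hull are $\Sigma_2^p$-hard to approximate within $n^{1/4-\varepsilon}$*.

**Theorem 8.** *For every fixed rational $\delta\in(0,1/2)$, it is $\Sigma_2^p$-hard to distinguish $\theta\le\pi/2+\delta$ from $\theta\ge\pi-\delta$, even when $x^0\in\mathcal S$. Hence ANG is $\Sigma_2^p$-hard to approximate within $2-\varepsilon$, for every $\varepsilon>0$.*

*Proof.* Theorem 7 gives a feasible region $U\subseteq\{-1,0,1\}^n$ containing $0$ and a rational $\gamma$, such that $\rho_2\le\gamma$ if a bad string exists and $\rho_2>\gamma/\delta^2$ otherwise. Let $g$ be its gap function. Put $\lambda=\gamma/\delta$, and define

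$$\mathcal S=\{(t,u)\in\mathbb R\times U\mid\lambda\|u\|_\infty\le t\le\lambda\},\qquad x^0=0,\qquad c=(1,0).$$

This set is the union of $\{\lambda\}\times U$ and $[0,\lambda]\times\{0\}$. An objective $(d_0,d)$ is therefore feasible exactly when $\lambda d_0+g(d)\le0$.

For $d\ne0$, such an objective makes the angle $\pi/2+\arctan(|d_0|/\|d\|_2)$ with $c$. For $d=0$ and $d_0<0$, the angle is $\pi$. Hence

$$\theta=\frac\pi2+\arctan\frac{\rho_2}{\lambda}.$$

This is at most $\pi/2+\delta$ in the first case and at least $\pi-\delta$ in the second. ∎

**Theorem 9.** *For every $\varepsilon>0$, REL is $\Sigma_2^p$-hard to approximate within $n^{1/2-\varepsilon}$. This holds for pure integer programs with $x^0=0\in\mathcal S\subseteq\{-1,0,1\}^n$.*

*Proof.* Take a circuit that computes $\chi_w$ and $\varphi(w,y)$ from $(w,y)$. Describe its computations by binary variables $(x,z)$, where $x=\chi_w$ and $z$ contains all other variables. The number of variables is $q^2$ times a small quantity.

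Add a bit $s$. Impose the constraints on $(x,z)$ when $s=0$, and on $(x,\mathbf 1-z)$ when $s=1$. Write $a=(z,s)$. Let $V_-$ be the resulting set of vectors $(x,a)$, and let $V_+\subseteq V_-$ correspond to the computations with $\varphi(w,y)=1$. Both sets are closed under replacing $a$ by $\mathbf 1-a$. Set $\mathcal S=U(V_+,V_-)$.

If $w$ is bad, take $d=(0,\chi_w,0)$. Every point of $V_+$ has $x=\chi_{w'}$ with $w'\ne w$, so $g(d)\le k$. Some point of $V_-$ has $x=\chi_w$, so $g(-d)=q$. Hence $\tau\le k/q$.

Suppose that no string is bad. We claim that the negative of each point of $\mathcal S$ is a sum of three points of $\mathcal S$. This is clear for $0$ and for points of $\{1\}\times V_+$, because $V_+\subseteq V_-$ and $0\in\mathcal S$. For a point $-(1,\chi_w,a)$, choose $(\chi_w,a')\in V_+$. Then

$$(1,\chi_w,a)=(1,\chi_w,a')+(1,\chi_w,\mathbf 1-a')-(1,\chi_w,\mathbf 1-a),$$

which proves the claim. It follows that $g(-d)\le3g(d)$ for all $d$, so $\tau\ge1/4$. The two bounds have ratio $q/(4k)$, and the parameter rule applies. ∎

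Theorems 5–9 give the following classification.

**Corollary 1.** *Primal bound verification is in coNP for GAP$_1^+$, GAP$_\infty$, and GAP$_\infty^+$. It is $\Sigma_2^p$-complete for ANG, for REL, and for every other GAP$_p$ and GAP$_p^+$ with $p$ a positive integer, even when the target is feasible.*

## 5 Conclusion and Future Directions

The equivalence of inverse and forward optimization depends on how objectives are normalized. It survives $\ell_\infty$ normalization, $\ell_1$ normalization of nonnegative objectives, and minimization of an acute angle. For the other formulations studied here, no polynomial-time algorithm with an MILP oracle is exact unless the polynomial hierarchy collapses. This covers cutting-plane methods and single MILP reformulations alike. For GAP$_2^+$, solving $n+1$ linearly normalized inverse problems already gives the best exponent available to any such algorithm.

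We have not determined the exponents for GAP$_p$ with finite $p$, or for GAP$_p^+$ with $3\le p<\infty$. The main open cases are GAP$_1$ and GAP$_2$, whose exponents lie between $1/4$ and $1/2$. Raising the lower bound by our method would require codes whose lists can be certified at much weaker correlations than those in Lemma 1. It would also be useful to know which thresholds persist for particular forward problems, such as the knapsack and traveling salesman problems.
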